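# Exact Minimax Interpolation of Smooth Random Processes from Finitely Many Samples

Claude

*Autonomous unpublished manuscript*

Let $f(x)$, $x\in\mathbb R$, be a centered stationary Gaussian process with covariance $\mathbf E f(x)f(0)=\int e^{i\omega x}F(\omega)\,d\omega$. The spectral density $F$ is unknown. It belongs to the class $\mathcal F_m(L)$ defined, for an integer $m\ge1$, by

$$\mathbf E[f^{(m)}(x)]^2=\int\omega^{2m}F(\omega)\,d\omega\le L .$$

We observe $f(0),f(h),\dots,f(nh)$ and want to compute

$$\rho_{h,n}=\inf_{\tilde f}\ \sup_{F\in\mathcal F_m(L)}\ \frac1{nh}\int_0^{nh}\mathbf E[f(x)-\tilde f(x)]^2\,dx ,$$

where the infimum is over all estimators, linear or not.

Golubev and Krymova proved that if the whole grid $h\mathbb Z$ is observed, the minimax error per unit length is

$$\rho_h=\frac L2\Big(\frac h\pi\Big)^{2m}.\tag{1}$$

Their minimax filter is band-limited, so it uses infinitely many observations. Zaytsev and Burnaev extended (1), for $m=1$, to infinite rectangular grids in $\mathbb R^d$.

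- *Golubev G. K., Krymova E. A.* On interpolation of smooth processes and functions. Problems Inform. Transmission. 2013. Vol. 49. P. 127–148. See also the talk Minimax Interpolation of Smooth Random Processes, S.A.P.S.-X, Le Mans, 2015.
- *Zaytsev A., Burnaev E.* Minimax error of interpolation and optimal design of experiments for variable fidelity data. arXiv:1610.06731.

This paper shows that for $m\ge2$ formula (1) holds **exactly for a finite sample**, with no boundary term. It also finds, with sharp constants as $m\to\infty$, how many observations are needed.

1. If $m\ge2$, then $\rho_{h,n}=\rho_h$ for all $n$ from some threshold $n_*(m)$ on. If $m=1$, then $\rho_{h,n}>\rho_h$ for every $n$ (Theorem 1).
2. As $m\to\infty$, the smallest such threshold satisfies
$$n_*(m)\sim\nu_m:=\frac{e^{2m}}{\gamma^2m^2\log^3m},\qquad \gamma=\frac2\pi\int_0^\pi\frac{\sin t}t\,dt=1.1789\ldots$$
Moreover, $\rho_{h,n}/\rho_h\sim\max\{1,\nu_m/n\}$ uniformly in $n\ge m^3$ (Theorem 2).
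3. For $m\ge2$, the value (1) is attained on the infinite grid by a compactly supported kernel. The shortest such kernel uses $\frac4{\pi^2}m\log m+O(m)$ neighbouring observations (Theorem 3).

All results concern the equidistant design.

For band-limited functions, Huang and Zhang found the sharp order of the error of recovery from a finite window. Their upper bounds, like ours, use integrals along the negative axis with a polynomial in the denominator. Exponentially large effects caused by finite equidistant grids are familiar from the Runge phenomenon; see Platte, Trefethen and Kuijlaars. Our treatment of the end points rests on the spectral factorization of Kolmogorov and Wiener.

- *Huang W., Zhang H.* Sharp rates for optimal recovery of bandlimited functions from localized oversampling. arXiv:2611.11461.
- *Platte R. B., Trefethen L. N., Kuijlaars A. B. J.* Impossibility of fast stable approximation of analytic functions from equispaced samples. SIAM Review. 2011. Vol. 53. P. 308–318.
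- *Wiener N.* Extrapolation, Interpolation, and Smoothing of Stationary Time Series. Wiley, 1949.

By scaling, we take $h=1$ and $L=\pi^{2m}$ in the proofs. Put

$$w(\omega)=|\omega/\pi|^m,\qquad \kappa_{m,n}=\rho_{h,n}/\rho_h,\qquad \Delta(x)=\min\{x,n-x\}.$$

Then $\rho_h=1/2$, and the class is given by $\int w^2F\le1$. For a real polynomial $A(z)=\sum_{k=0}^na_kz^k$,

$$\mathbf E\Big[f(x)-\sum_{k=0}^na_kf(k)\Big]^2=\int|e^{i\omega x}-A(e^{i\omega})|^2F(\omega)\,d\omega .\tag{2}$$

The letters $c,C$ denote positive constants that do not depend on $m,n,x$.

## Minimax Filters and Their Boundary Correction

In this section $m\ge2$. We first find a minimax filter whose error is strictly below the permitted level at almost all frequencies. We then spend this reserve on removing the observations outside $[0,n]$.

Let $\delta=\pi/m$ and consider the de la Vallée Poussin kernel

$$K(y)=\frac{\sin\pi y}{\pi y}\cdot\frac{\sin\delta y}{\delta y},\qquad \Phi_x(z)=\sum_{k\in\mathbb Z}K(x-k)z^k,\quad |z|=1 .$$

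The reserve is the even $2\pi$-periodic function $s$ defined by

$$s(\pi\pm\pi t)=(1-t)^m\min\Big\{1,\binom m2t^2\Big\},\qquad 0\le t\le1 .$$

Note that $s\le w$ and $s\le\frac12(mt)^2e^{-mt}<\frac12$.

**Lemma 1.** *For all real $x$ and $\omega$,*
$$|e^{i\omega x}-\Phi_x(e^{i\omega})|\le|\sin\pi x|\,[w(\omega)-s(\omega)].$$

*Proof.* The transform $\hat K(\omega)=\int K(y)e^{-i\omega y}dy$ equals $1$ for $|\omega|\le\pi-\delta$, vanishes for $|\omega|\ge\pi+\delta$, and is linear in between. Its $2\pi$-translates sum to one. Poisson summation gives

$$\Phi_x(e^{i\omega})=\sum_j\hat K(\omega-2\pi j)e^{i(\omega-2\pi j)x}.$$

Since $|1-e^{-2\pi ijx}|\le2|j||\sin\pi x|$, it suffices to show that $\ell:=2\sum_j|j|\hat K(\omega-2\pi j)$ is at most $w-s$. By symmetry let $\omega=\pi u\ge0$.

For $u\le2$ we have $\ell=\min\{2,[1+m(u-1)]_+\}$. If $u\le1-1/m$, then $\ell=0$ and the claim follows from $s\le w$. For the remaining $u=1\pm t\le2$, Taylor's formula gives

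$$w-\ell\ge u^m-1-m(u-1)\ge\binom m2t^2(1-t)^{m-2}\ge s .$$

For $u\ge2$, only indices with $0\le2j\le u+3/2$ contribute to $\ell$. Hence $\ell+s\le u+2\le u^m$. ∎

Call a real polynomial $P(z)=\sum_jp_jz^j$ *admissible* if

- $|P(e^{i\omega})|\le s(\omega)$ for all $\omega$;
- $P$ has no zeros in $|z|<1$, and $P(-e^{\pm i\delta})\ne0$.

Let $\Omega=\{\zeta:\operatorname{Re}\zeta\ge0,\ |\operatorname{Im}\zeta|\le\delta,\ |\zeta|\ge\delta\}$. For admissible $P$, the function $1/P(-e^{-\zeta})$ is bounded on $\Omega$. Let $\mathcal C$ be the right half of the circle $|\zeta|=\delta$, traversed from $-i\delta$ to $i\delta$. For $y>0$ and $x\ge0$ define

$$\psi(y)=\frac1{2i\delta}\int_{\mathcal C}\int_0^\infty\frac{e^{-(\zeta+u)y}}{P(-e^{-\zeta-u})}\,du\,d\zeta,\tag{3}$$

$$\Psi(x)=\frac1\pi\sum_{l\ge1}|\psi(x+l)|,\qquad G(x)=|\sin\pi x|\,\Psi(x).$$

The function $\psi$ is real, by conjugation symmetry. Suppose that

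$$|P(-e^{-\zeta})|^{-1}\le Be^{a\operatorname{Re}\zeta}\quad\text{on }\Omega\tag{4}$$

with $a\ge0$ and $B\ge1$. In (3) we have $\zeta+u\in\Omega$. Therefore, for $y>a$,

$$|\psi(y)|\le\frac B{2(y-a)}\int_{-\pi/2}^{\pi/2}e^{-\delta(y-a)\cos\theta}\,d\theta\le\frac{Bm}{2(y-a)^2}.\tag{5}$$

Condition (4) always holds with $a=0$ and some $B$ depending on $P$. Thus $\Psi(x)\le Bm/(1+x)$, and $G\in L_2(0,\infty)$.

**Lemma 2.** *Let $P$ be admissible with $\deg P\le n+1$. There are real polynomials $A_x$ of degree at most $n$, continuous in $x\in[0,n]$, such that for all real $\omega$*

$$|e^{i\omega x}-A_x(e^{i\omega})|\le|\sin\pi x|\,\big\{w(\omega)-s(\omega)+s(\omega)[\Psi(x)+\Psi(n-x)]\big\}.\tag{6}$$

*Consequently,*

$$\kappa_{m,n}\le\max\Big\{1,\ \frac2n\int_0^n[G(x)+G(n-x)]^2dx\Big\}.\tag{7}$$

*Proof.* Put $\varphi(y)=\pi^{-1}\psi(y)\sin\pi y$. In the sum $\sum_j(-1)^jp_j\psi(y+j)$ the denominator of (3) cancels. Hence

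$$\sum_jp_j\varphi(y+j)=\frac{\sin\pi y}\pi\cdot\frac1{2i\delta}\int_{\mathcal C}\frac{e^{-\zeta y}}y\,d\zeta=K(y).$$

On $|z|=1$ consider the absolutely convergent series

$$D_x(z)=P(z)\sum_{l\ge1}\varphi(x+l)z^{-l}.$$

For $k\ge1$ its coefficient of $z^{-k}$ is $K(x+k)$, the same as in $\Phi_x$. It contains no powers above $n$. Likewise, $z^nD_{n-x}(1/z)$ contains no negative powers, and it agrees with $\Phi_x$ in all powers above $n$. Therefore

$$A_x(z)=\Phi_x(z)-D_x(z)-z^nD_{n-x}(1/z)$$

is a polynomial of degree at most $n$. Since $|D_x(e^{i\omega})|\le s(\omega)G(x)$, Lemma 1 gives (6).

Denote the second entry of the maximum in (7) by $\theta^2$, $\theta\ge0$. The measure $2n^{-1}\sin^2(\pi x)\,dx$ on $[0,n]$ has mass one. By (6) and Minkowski's inequality,

$$\Big(\frac2n\int_0^n|e^{i\omega x}-A_x(e^{i\omega})|^2dx\Big)^{1/2}\le w-s+\theta s\le\max\{1,\theta\}\,w .$$

Square this, integrate against $F$, and use (2). ∎

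## Lower Bounds

We need one bound for the interior and one for the end points. The first comes from the aliasing at the Nyquist frequency that underlies (1).

**Lemma 3.** *For every $m\ge1$, every estimator and every probability measure $\mu$ on $[0,n]$,*
$$\sup_F\int\mathbf E[f(x)-\tilde f(x)]^2\,d\mu(x)\ge\int\sin^2(\pi x)\,d\mu(x).$$

*Proof.* Let $\xi,\eta$ be independent centered stationary Gaussian processes with constant spectral density on $[-\varepsilon,\varepsilon]$ and variance $(1+\varepsilon/\pi)^{-2m}$. The process $f(x)=\xi(x)\cos\pi x+\eta(x)\sin\pi x$ is stationary and belongs to the class. The data depend only on $\xi$, so the error at $x$ is at least $(1+\varepsilon/\pi)^{-2m}\sin^2\pi x$. Let $\varepsilon\to0$. ∎

Let $V(z)$ be the Poisson integral, in the unit disc, of the boundary function $V(e^{i\omega})=\log(\pi/|\omega|)$, $|\omega|\le\pi$. It is continuous on the closed disc except at $z=1$. We use three of its properties:

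$$V(z)=1+\gamma\operatorname{Re}z+O(|z|^2),\qquad z\to0,\tag{8}$$

$$V(-r)<1,\qquad 0<r\le1,\tag{9}$$

$$V(-e^{-u})\ge\frac{2u}{\pi^2}\log\frac\pi u,\qquad u>0.\tag{10}$$

Expansion (8) follows from $\frac1\pi\int_0^\pi\log\frac\pi\omega\,d\omega=1$ and $\frac2\pi\int_0^\pi\log\frac\pi\omega\,\cos\omega\,d\omega=\gamma$.

For $r<1$, (9) is Chebyshev's integral inequality: on $(0,\pi)$ the boundary function strictly decreases, while the Poisson kernel of the point $-r$ strictly increases. Also $V(-1)=0$.

For (10), put $\omega=\pi+\tau$ with $|\tau|\le\pi$. The boundary function is at least $|\tau|/\pi$, and the Poisson kernel is $\pi^{-1}\sum_ku/[u^2+(\tau+2\pi k)^2]$. The term $k=0$ alone gives $\pi^{-2}u\log(1+\pi^2/u^2)$.

For $0\le b<1$ define

$$\Lambda_b(x)=\frac1\pi\int_0^1r^x\,\frac{1-b^2}{(1-br)^2}\,e^{mV(-r)}\,dr .$$

**Lemma 4.** *In the setting of Lemma 3, for every $b\in[0,1)$,*
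$$\sup_F\int\mathbf E[f(x)-\tilde f(x)]^2\,d\mu(x)\ge\int\sin^2(\pi x)\,\Lambda_b^2(\Delta(x))\,d\mu(x).$$

*Proof.* For $R>1$, let $W$ be the outer function with $W(0)>0$ and $|W(e^{i\omega})|=\min\{R,1/w(\omega)\}$ for $|\omega|\le\pi$. It is bounded, and it is positive on $(-1,1)$. As $R\to\infty$, $W(-r)$ increases to $e^{mV(-r)}$.

The function $g(z)=\sqrt{1-b^2}/(1+bz)$ has unit norm in the Hardy space $H^2$. Hence the even density

$$F(\omega)=\frac1{2\pi}|g(e^{i\omega})W(e^{i\omega})|^2\,\mathbf 1\{|\omega|\le\pi\}$$

belongs to the class. For this $F$ the best estimator is linear, so its error has the form (2).

Write $z=e^{i\omega}$. For any polynomial $A$ the function $zAg^2W$ has mean zero. By the Cauchy–Schwarz inequality, the square root of (2) is therefore at least

$$\Big|\frac1{2\pi}\int_{-\pi}^\pi(e^{i\omega x}-A)\,gW\cdot zg\,d\omega\Big|=\Big|\frac1{2\pi}\int_{-\pi}^\pi e^{i\omega(x+1)}g^2W\,d\omega\Big|.$$

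Expand $g^2W=\sum_jd_jz^j$, where $\sum d_j^2<\infty$. The last expression equals

$$\frac{|\sin\pi x|}\pi\Big|\sum_j\frac{(-1)^jd_j}{x+1+j}\Big|=\frac{|\sin\pi x|}\pi\int_0^1r^xg^2(-r)W(-r)\,dr .$$

The processes $f(\cdot)$ and $f(n-\cdot)$ have the same law, so $x$ may be replaced here by $\Delta(x)$. Square, integrate against $\mu$, and let $R\to\infty$. ∎

## Exact Minimax Interpolation

We can now decide when a finite sample is as informative as the whole grid.

**Theorem 1.** *For every integer $m\ge2$ there is a finite $n_*(m)$, independent of $h$ and $L$, such that*

$$\rho_{h,n}=\frac L2\Big(\frac h\pi\Big)^{2m}\qquad\text{for all }n\ge n_*(m).$$

*This value is attained by a linear estimator. For $m=1$ and every $n\ge1$, one has $\rho_{h,n}\ge(1+c/n)\rho_h$.*

*Proof.* Lemma 3 with uniform $\mu$ gives $\kappa_{m,n}\ge1$.

For $m\ge2$ take

$$P(z)=\pi^{-m-2}(1-z)^m(1+z)^2 .\tag{11}$$

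At $\omega=\pi(1-t)$ we have $|P(e^{i\omega})|\le(1-t)^mt^2\le s(\omega)$, so $P$ is admissible. By (7), $\kappa_{m,n}\le1$ as soon as $n\ge\max\{m+1,\ 8\int_0^\infty G^2\}$.

For $m=1$ put $S(x)=\sin(\pi x)/(\pi x)$ and take the covariance $\frac32S^2(x)$. Its spectral density is triangular, and $\mathbf E[f'(x)]^2=\pi^2$. The observations are independent. Since $\sum_{k\in\mathbb Z}S^4(x-k)=1-\frac23\sin^2\pi x$, the smallest error at $x$ is

$$\frac32\Big[1-\sum_{k=0}^nS^4(x-k)\Big]=\sin^2\pi x+\frac32\sum_{k\notin[0,n]}S^4(x-k).$$

Keeping the terms $k=-1$ and $k=n+1$ gives $\kappa_{1,n}\ge1+\frac6n\int_1^2S^4$. ∎

## Minimax Efficiency of Finite Samples

From now on $n_*(m)$ is the smallest threshold in Theorem 1. The next task is to find its size and the loss incurred below it. Recall that $\nu_m=e^{2m}/(\gamma^2m^2\log^3m)$.

**Theorem 2.** *There is a sequence $\varepsilon_m\to0$ such that, for all sufficiently large $m$,*

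$$\kappa_{m,n}\ge\max\{1,(1-\varepsilon_m)\nu_m/n\}\quad\text{for } n\ge1,$$

$$\kappa_{m,n}\le\max\{1,(1+\varepsilon_m)\nu_m/n\}\quad\text{for } n\ge m^3 .$$

*In particular, $n_*(m)\sim\nu_m$ as $m\to\infty$.*

*Proof.* Fix $\varepsilon\in(0,1/2)$. In this proof constants may depend on $\varepsilon$. By (8) there is $r_0\in(0,\varepsilon)$ such that, for large $m$,

$$|V(-re^{i\tau})-1+\gamma r|\le\varepsilon r,\qquad 0\le r\le r_0,\quad|\tau|\le\delta.\tag{12}$$

Both bounds will be expressed through

$$G_\beta(x)=\frac{|\sin\pi x|}\pi\int_0^{r_0}r^xe^{-\beta r}\,dr .$$

As $\beta\to\infty$, the integral is $(1+o(1))\Gamma(1+x)\beta^{-1-x}$ uniformly in $x\in[0,1/2]$. For $x\ge1/2$ it is at most $r_0^{x-1/2}\beta^{-3/2}$. The substitution $x=v/\log\beta$ and the identity $\int_0^\infty v^2e^{-2v}dv=1/4$ give

$$\int_0^{1/2}G_\beta^2\sim\frac1{4\beta^2\log^3\beta},\qquad\int_{1/2}^\infty G_\beta^2=O(\beta^{-3}).\tag{13}$$

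*Step 1: the lower bound.* Apply Lemma 4 with $b=0$ and uniform $\mu$, and keep only the points with $\Delta(x)\le1/2$. By (12) and (13),

$$\kappa_{m,n}\ge\frac4n\,e^{2m}\int_0^{1/2}G_{(\gamma+\varepsilon)m}^2=(1+o(1))\frac{\gamma^2}{(\gamma+\varepsilon)^2}\,\frac{\nu_m}n .$$

Also $\kappa_{m,n}\ge1$, by Lemma 3.

*Step 2: a nearly extremal polynomial.* Put $\sigma=\sin^2(\omega/2)$. The power series of $\arcsin^2$ gives, for $|\omega|\le\pi$,

$$\Big(\frac\omega\pi\Big)^2=\sum_{k\ge1}c_k\sigma^k,\qquad c_k=\frac2{\pi^2}\,\frac{4^k}{k^2\binom{2k}k}\le Ck^{-3/2}.$$

Let $q(\sigma)$ be the sum of the first $M=\lceil m^{3/2}\rceil$ terms. By the Fejér–Riesz theorem there is a real polynomial $P$, without zeros in $|z|<1$, such that

$$|P(e^{i\omega})|^2=q(\sigma)^m(1-\sigma^m)^2 .$$

Its degree is $mM+2m$, which is at most $m^3$ for large $m$. At $\omega=\pi(1-t)$ and for $m\ge6$,

$$1-\sigma^m\le m\pi^2t^2/4\le\binom m2t^2.$$

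Hence $P$ is admissible.

On the unit circle write $-\log|P|=mV+\eta_1+\eta_2$, where

$$0\le\eta_1=\frac m2\log\frac{(\omega/\pi)^2}{q(\sigma)}\le\frac m{2c_1}\sum_{k>M}c_k\sigma^{k-1},$$

$$0\le\eta_2=-\log(1-\sigma^m)\le-\log\frac{|1+e^{i\omega}|^2}4 .$$

The mean of $\sigma^{k-1}$ over the circle is $O(k^{-1/2})$. Thus $\eta_1$ has mean $O(m/M)=o(1)$ and maximum $O(m^{1/4})$. The mean of $\eta_2$ tends to zero by dominated convergence.

The function $\log|P|$ is the Poisson integral of its boundary values. For $|z|\le1/2$ the Poisson kernel is at most three times the uniform density. Therefore

$$|P(z)|^{-1}\le(1+o(1))\,e^{mV(z)},\qquad|z|\le1/2,\tag{14}$$

$$|P(z)|^{-1}\le4|1+z|^{-2}\,e^{mV(z)+Cm^{1/4}},\qquad|z|\le1,\ z\ne\pm1.\tag{15}$$

*Step 3: the upper bound.* Split (3) as $\psi=\psi_1+\psi_2$, according to whether $r=e^{-u}$ is smaller or larger than $r_0$.

In $\psi_1$, Cauchy's theorem allows us to replace $\mathcal C$ by the segment $[-i\delta,i\delta]$. Then (12) and (14) give, with $\beta=(\gamma-\varepsilon)m$ and uniformly in $y$,

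$$|\psi_1(y)|\le(1+o(1))\,e^m\int_0^{r_0}r^{y-1}e^{-\beta r}\,dr .$$

In $\psi_2$, the point $z=-e^{-\zeta-u}$ lies within distance $\delta$ of the segment $[-1,-r_0]$. By (9) and continuity, $V(z)\le1-c$ for large $m$. The elementary inequality

$$|1-e^{-\zeta}|\ge c\min\{1,|\zeta|\},\qquad\operatorname{Re}\zeta\ge0,\quad|\operatorname{Im}\zeta|\le\pi,\tag{16}$$

gives $|1+z|\ge c/m$. So (15) yields $|P(z)|^{-1}\le e^{(1-c)m}$ with a smaller $c$. The computation in (5) now shows that $|\psi_2(y)|\le me^{(1-c)m}/y^2$.

Summing over $y=x+l$, $l\ge1$, we obtain

$$G(x)\le\frac{1+o(1)}{1-r_0}\,e^mG_\beta(x)+\frac{Cme^{(1-c)m}}{1+x}.$$

By the triangle inequality,

$$\|G(\cdot)+G(n-\cdot)\|_{L_2(0,n)}\le\sqrt2\,\|G\|_{L_2(0,1/2)}+2\|G\|_{L_2(1/2,\infty)}.$$

Hence (7) and (13) give, uniformly in $n\ge m^3$,

$$\kappa_{m,n}\le\max\Big\{1,\ \frac{(1+o(1))\,\gamma^2}{(1-\varepsilon)^2(\gamma-\varepsilon)^2}\,\frac{\nu_m}n\Big\}.$$

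Since $\varepsilon$ is arbitrary, both inequalities follow. They show that $\kappa_{m,n}>1$ for $n<(1-\varepsilon_m)\nu_m$, and that $\kappa_{m,n}=1$ for $n\ge(1+\varepsilon_m)\nu_m$. ∎

## Minimax Local Interpolation

The exponential size of $n_*(m)$ is caused by the two end cells. We now determine how far the influence of an end point reaches. For $x\in[0,n]$ let

$$r_{m,n}(x)=\frac1L\Big(\frac\pi h\Big)^{2m}\inf_{\tilde f}\sup_{F\in\mathcal F_m(L)}\mathbf E[f(xh)-\tilde f]^2 ,$$

where $\tilde f$ is based on $f(0),\dots,f(nh)$.

Let $N_*(m)$ be the least integer $N$ for which the value (1) is attained by a rule $\sum_kK_N(x/h-k)f(kh)$ with $K_N$ vanishing outside $[-N,N]$. Between grid points, such a rule uses the $2N$ nearest observations.

**Theorem 3.** *There is an absolute constant $C_0$ such that, for all $m\ge2$, $n\ge1$ and $x\in[0,n]$,*

$$r_{m,n}(x)=\sin^2\pi x\qquad\text{if }\ \Delta(x)\ge\frac2{\pi^2}m\log m+C_0m,$$

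$$r_{m,n}(x)\ge2\sin^2\pi x\qquad\text{if }\ \Delta(x)\le\frac2{\pi^2}m\log m-C_0m .$$

*Moreover, $N_*(m)$ is finite for every $m\ge2$, and*
$$N_*(m)=\frac2{\pi^2}\,m\log m+O(m).$$

The proof needs a polynomial that decays like $e^{-m|\tau|/\pi}$ away from its peak. The order $m\log m$ of the required degree is known from the theory of fast decreasing polynomials. We need the leading constant, so we give an explicit construction.

- *Ivanov K. G., Totik V.* Fast decreasing polynomials. Constr. Approx. 1990. Vol. 6. P. 1–20.

Put $\lambda=2m/\pi^2$, $J=\lceil\lambda\log(2m)\rceil$, and

$$T(\tau)=\frac1\lambda\sum_{|k|\le J}e^{-\cosh(k/\lambda)}e^{ik\tau}.$$

**Lemma 5.** *For all sufficiently large $m$, we have $|T(\tau)|\le Ce^{-m|\tau|/\pi}$ for $|\tau|\le\pi$, and $T(\tau)\ge c$ for $|\tau|\le\delta$.*

*Proof.* Let $H(v)=\int_{\mathbb R}e^{-\cosh y}\cos(vy)\,dy$. This is twice the Macdonald function of order $iv$ at the point $1$. The classical formulas for modified Bessel functions give, for $v\ne0$,

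$$H(v)=\pi\,\frac{I_{-iv}(1)-I_{iv}(1)}{i\sinh\pi v},\qquad I_{iv}(1)=2^{-iv}\sum_{k\ge0}\frac{4^{-k}}{k!\,\Gamma(k+1+iv)}.$$

We have $|\Gamma(k+1+iv)|^2\ge|\Gamma(1+iv)|^2=\pi v/\sinh\pi v$, and $H$ is bounded. It follows that $|H(v)|\le Ce^{-\pi|v|/2}$.

Integration by parts gives $\int y^2e^{-\cosh y}dy\le\int y\sinh y\,e^{-\cosh y}dy=H(0)$. Hence $H(v)\ge H(0)(1-v^2/2)$.

By Poisson summation, the series defining $T$, extended to all $k\in\mathbb Z$, equals $\sum_lH(\lambda(\tau+2\pi l))$. For $|\tau|\le\pi$ the terms with $l\ne0$ contribute $O(e^{-m})$. The terms with $|k|>J$ contribute at most

$$2\int_{\log 2m}^\infty\exp(-e^y/2)\,dy\le2e^{-m}.$$

Thus $T(\tau)=H(\lambda\tau)+O(e^{-m})$ on $[-\pi,\pi]$. Both claims follow, because $\pi\lambda/2=m/\pi$ and $\lambda\delta=2/\pi<1$. ∎

*Proof of Theorem 3. Upper bounds.* Let $m$ be large. Take the polynomial

$$\Big(\frac{1-z}2\Big)^m\frac1\lambda\sum_{|k|\le J}e^{-\cosh(k/\lambda)}(-z)^{k+J}$$

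and replace each factor $z-\alpha$ with $|\alpha|<1$ by $1-\bar\alpha z$. This gives a real polynomial $Q$ of degree $2J+m$, without zeros in $|z|<1$, such that

$$|Q(-e^{i\tau})|=\cos^m(\tau/2)\,|T(\tau)|,\qquad|\tau|\le\pi .$$

Put $t=|\tau|/\pi$. Since $e^{-t}\cos(\pi t/2)\le(1-t^2)/(1+t)=1-t$, Lemma 5 gives $|Q(-e^{i\tau})|\le C(1-t)^m$. It also gives $|Q(-e^{i\tau})|\ge c$ for $|\tau|\le\delta$. Furthermore,

$$|1-e^{im\tau}|^2\le\min\{4,\pi^2m^2t^2\}\le4\pi^2\min\Big\{1,\binom m2t^2\Big\}.$$

Therefore

$$P(z)=c_0\,[1-(-z)^m]^2\,Q(z)$$

is admissible for a small absolute constant $c_0>0$. Its degree is $2J+3m$.

For $|\alpha|\ge1$, $|z|=1$ and $0\le r\le1$,

$$|\alpha-rz|^2-r|\alpha-z|^2=(1-r)(|\alpha|^2-r)\ge0 .$$

Multiplying over the zeros of $Q$ gives $|Q(rz)|\ge r^{J+m/2}|Q(z)|$. Combine this with (16), applied to $m\zeta$. We obtain (4) with $a=J+m/2$ and an absolute constant $B\ge1$.

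By (5), $\Psi(x)\le Bm/[2\pi(x-a)]$ for $x>a$. Suppose that $\Delta(x)\ge a+Bm$. Then $n\ge2\Delta(x)\ge\deg P$ and $\Psi(x)+\Psi(n-x)\le1$. Hence (6) gives

$$|e^{i\omega x}-A_x(e^{i\omega})|\le|\sin\pi x|\,w(\omega)\qquad\text{for all }\omega.\tag{17}$$

Here $a+Bm=\lambda\log m+O(m)$. For the finitely many remaining $m\ge2$, use the polynomial (11) with $a=0$ and enlarge $C_0$. Together with (2) and Lemma 3, inequality (17) proves the first assertion.

Now let $N$ be an integer with $N-1\ge\lambda\log m+C_0m$, and take $n=2N-1$. For $x\in[N-1,N)$ and $0\le k\le n$, define $K_N(x-k)$ as the coefficient of $z^k$ in $A_x$. This defines $K_N$ on $[-N,N)$; set it to zero elsewhere. By (17) and integer translation,

$$\Big|e^{i\omega x}-\sum_kK_N(x-k)e^{i\omega k}\Big|\le|\sin\pi x|\,w(\omega)\qquad\text{for all real }x,\omega.\tag{18}$$

So $K_N$ attains (1), and $N_*(m)\le N$.

*Lower bounds.* Take $b=e^{-1/m}$. In the integral defining $\Lambda_b$, keep only $r=e^{-u}$ with $1/m\le u\le2/m$. On this range $(1-b^2)/(1-br)^2\ge m/9$, and (10) gives $mV(-r)\ge u\lambda\log m$. Thus, for $x+1\le\lambda\log m$,

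$$\Lambda_b(x)\ge\frac m{9\pi}\int_{1/m}^{2/m}e^{u(\lambda\log m-x-1)}\,du\ge\frac1{9\pi}\exp\frac{\lambda\log m-x-1}m .$$

This is at least $\sqrt2$ when $x\le\lambda\log m-C_0m$ and $C_0\ge5$. Lemma 4 with a point mass $\mu$ proves the second assertion.

Finally, let $N\le\lambda\log m-C_0m$. On the cell $(N-1,N)$, a kernel supported in $[-N,N]$ uses only $f(0),\dots,f(2N-1)$. Apply Lemma 4 with $n=2N-1$ and $\mu$ uniform on this cell. The maximal risk of the kernel is at least $2\rho_h$, so $N_*(m)>N$. ∎

## Local Functional Interpolation

Golubev and Krymova also consider deterministic Sobolev functions on $[0,T]$, observed on a randomly shifted grid, in the limit $T\to\infty$. The kernel in (18) gives their constant as an upper bound for finite $T$, away from the end points and without boundary conditions.

Let $m\ge2$, let $K_N$ be the kernel in (18), and let $U$ be uniform on $[0,h]$. Put

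$$\bar f(x)=\sum_kK_N\Big(\frac{x-U}h-k\Big)f(kh+U).$$

For $Nh\le x\le T-Nh$ this sum involves only points of $[0,T]$.

**Corollary.** *Let $T>2Nh$. If $f^{(m-1)}$ is absolutely continuous on $[0,T]$ and $\int_0^T[f^{(m)}]^2\le LT$, then*

$$\mathbf E^U\,\frac1T\int_{Nh}^{T-Nh}[f(x)-\bar f(x)]^2\,dx\le\frac L2\Big(\frac h\pi\Big)^{2m}.$$

*Proof.* Take $h=1$. Extend $f$ to $\mathbb R$ by its Taylor polynomials of degree $m-1$ at $0$ and $T$, so that $f^{(m)}$ vanishes outside $[0,T]$.

For each $x$, the fractional part $v$ of $x-U$ is uniform on $[0,1]$, and the error equals

$$E_v(x)=f(x)-\sum_kK_N(v-k)f(x-v+k).$$

By (18), the Fourier multiplier of this finite difference is bounded by $|\sin\pi v|\,|\omega/\pi|^m$. In particular, it annihilates polynomials of degree less than $m$. By Peano's theorem, $E_v$ is the convolution of $f^{(m)}$ with a compactly supported function whose Fourier transform is bounded by $\pi^{-m}|\sin\pi v|$.

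Plancherel's identity gives $\int E_v^2\le\pi^{-2m}LT\sin^2\pi v$. Integrating over $v\in[0,1]$ completes the proof. ∎
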